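# Learning Model Predictive Control for Constrained Linear Systems: Convergence Can Be Arbitrarily Slow and Optimality Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Learning Model Predictive Controller (LMPC) of Rosolia and Borrelli guarantees a non-increasing iteration cost. This paper shows how little can be added to that guarantee when no regularity condition is imposed. For every integer $T\ge2$ and rational $\rho>1$, one constrained linear quadratic regulator problem is constructed, with 17 states, $B=Q=R=I$ and rational polytopic constraints. Take any non-increasing sequence between the optimal cost and $\rho$ times the optimal cost. For a suitable first trajectory and every horizon $2\le N\le T$, the iteration cost stays above this sequence and has the same limit. The first trajectory is rational when the sequence is a computable sequence of rationals. As a consequence, the steady state cost can be an uncomputable number, and no algorithm separates the runs that converge to the optimum from those that stay a factor $\rho$ above it. The results concern exact arithmetic, and the problem depends on $T$ and $\rho$.

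## 1. INTRODUCTION

Learning Model Predictive Control addresses a task that is executed repeatedly from one initial state (Rosolia and Borrelli, 2018). The states visited in earlier executions, called iterations, form the terminal set of an MPC problem. Their realized costs-to-go form its terminal cost. For linear systems, Rosolia and Borrelli (2017) replaced these data by their convex hull, so that each step is a convex program. They proved recursive feasibility, stability, and that the iteration cost never increases.

The quality of the limit is less well understood. Theorem 3 of Rosolia and Borrelli (2017) states that a steady state trajectory is globally optimal whenever the horizon exceeds one, and their Theorem 4 restates this under an interior condition. Some condition is needed. Rosolia et al. (2023) reported a numerical example that stalls slightly above the optimum with horizon three. They also proved that a fixed point is optimal if a Linear Independence Constraint Qualification (LICQ) holds. Theirs is the strongest optimality result for this controller that we know of. It gives a sufficient condition only, and no rate.

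Computability has set limits on related questions. Piecewise affine maps simulate Turing machines (Moore, 1990; Koiran et al., 1994; Siegelmann and Sontag, 1995). Löfberg (2026) used this to show that stability of linear MPC is undecidable. Boche et al. (2025) showed that block Gauss–Seidel iterations need not converge effectively for computable functions that are convex in each variable. These results do not cover the LMPC. Its closed loop is stable by design, so a computation has to run along the iteration index. There it must lower a fixed convex cost at every step, while the controller is free to mix all stored data.

We ask which limits and which speeds are compatible with the LMPC. In particular, we ask whether LICQ can be replaced by a checkable condition that is both necessary and sufficient.

We answer with one construction. Given an integer $T\ge2$ and a rational $\rho>1$, we build a constrained LQR problem with 17 states, $B=Q=R=I$, and polytopic constraints containing the origin in their interior. Let $J^*$ be its optimal cost. For every horizon $2\le N\le T$, in exact arithmetic, varying only the first trajectory gives:

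- *(i)* [*arbitrarily slow convergence*] The iteration cost can stay above any non-increasing sequence in $[J^*,\rho J^*]$ while converging to the same limit, which may be $J^*$.
- *(ii)* [*exact set of limits*] The limit costs in $[J^*,\rho J^*]$ obtained from rational, finite first trajectories are precisely the upper semicomputable numbers in that interval.
- *(iii)* [*undecidable optimality*] For such trajectories, convergence to $J^*$ is $\Pi^0_2$-complete. It remains undecidable when the limit is promised to be either $J^*$ or $\rho J^*$.
- *(iv)* [*no iteration bound*] No computable function of the size of the first trajectory bounds the number of iterations needed to get below $\rho J^*$, even among runs that converge to $J^*$.

Statement *(i)* is similar in spirit to the theorem of Greenbaum et al. (1996) on GMRES, but it bounds the cost curve from one side only.

Section 2 recalls the controller. Section 3 designs a problem on which the LMPC iterates a prescribed convex map. Section 4 chooses the map and proves *(i)*–*(iv)*. Section 5 works out an example with five states.

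## 2. PROBLEM FORMULATION

We study the system and constraints

$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=x_S,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U, \tag{1}$$

with stage cost $h(x,u)=\|x\|_2^2+\|u\|_2^2$. A trajectory is *feasible* if it satisfies (1) and $\sum_{t\ge0}h(x_t,u_t)$ is finite. The infimum of this sum is $J^*$. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones.

### 2.1 Convex Safe Set and Terminal Cost

Let $x_t^i,u_t^i$ be the state and input at time $t$ of iteration $i$. Iteration $0$ is a given feasible trajectory, called the *first trajectory*. The cost-to-go and the iteration cost are

$$J_t^i=\sum_{\tau\ge t}h(x_\tau^i,u_\tau^i),\qquad J^i=J^i_0 .$$

The convex safe set $\mathcal{CS}^j$ is the convex hull of the states $x_t^i$ with $i\le j$. On this set the terminal cost is

$$P^j(x)=\min\Big\{\sum_{i\le j}\sum_t\lambda_t^iJ_t^i\ :\ \lambda\ge0,\ \sum_{i\le j}\sum_t\lambda_t^i=1,\ \sum_{i\le j}\sum_t\lambda_t^ix_t^i=x\Big\}. \tag{2}$$

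### 2.2 LMPC

At time $t$ of iteration $j\ge1$, the LMPC with horizon $N$ solves

$$
\begin{aligned}
\min\ \ &\sum_{\tau=t}^{t+N-1}h(x_{\tau|t},u_{\tau|t})+P^{j-1}(x_{t+N|t})\\
\text{s.t. }\ &x_{t|t}=x_t^j,\qquad x_{\tau+1|t}=Ax_{\tau|t}+Bu_{\tau|t},\\
&x_{\tau|t}\in\mathcal X,\quad u_{\tau|t}\in\mathcal U\quad(t\le\tau<t+N),\qquad x_{t+N|t}\in\mathcal{CS}^{j-1},
\end{aligned}\tag{3}
$$

and applies the first input. We treat (3) as a joint minimization over the inputs and the weights $\lambda$, and call a feasible choice of both a *plan*. The optimal inputs are unique by strict convexity.

For convex $\mathcal X,\mathcal U$ and a feasible first trajectory, (3) is feasible at all times and iterations, and $J^j$ is non-increasing (Rosolia and Borrelli, 2017, Theorems 1–2). We write $J^\infty=\lim_jJ^j$. The LMPC *converges to a steady state* if $x_t^j$ and $u_t^j$ converge as $j\to\infty$ for every $t$.

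## 3. LMPC AS AN ITERATED CONVEX MAP

This section constructs a problem on which the iterations of the LMPC follow a decreasing orbit of a given convex map.

### 3.1 Problem Design

Fix integers $T\ge2$ and $d\ge1$, a rational $K>1$, and a map $F:\mathbb R^d\to\mathbb R^d$.

**Assumption 1.** Each component $F_l$ is the maximum of finitely many affine functions with rational coefficients, and $F(\mathbf 1)\le\mathbf 1$.

Choose $L$ such that $|F_l(z)-F_l(z')|\le L\|z-z'\|_1$ for all $l,z,z'$. Choose a positive integer $W$ with

$$W^2\ge 6KLdT. \tag{4}$$

Define

$$\Theta=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix},\qquad p_t=\Theta^t\begin{bmatrix}1\\0\end{bmatrix}.$$

The $p_t$ are rational unit vectors. They are distinct because $(3+4\mathrm i)/5$ is not a root of unity.

The state is written $x=(p,\sigma,a,Wb)\in\mathbb R^2\times\mathbb R\times\mathbb R^d\times\mathbb R^d$, so its dimension is $2d+3$. The component $p$ acts as a clock. We set $B=I$ and

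$$Ax=\big(2\Theta(p-\sigma p_{T+1}),\ 0,\ a,\ Wb\big),\qquad x_S=(p_0,0,0,0). \tag{5}$$

The state $x_E=(p_{T+1},1,0,0)$ satisfies $Ax_E=0$. The constraints are assembled from the following polytopes.

- $\mathcal X_0=\{x_S\}$ and $\mathcal X_{T+1}=\{x_E\}$.
- For $1\le t\le T$, $\mathcal X_t$ consists of the points $(p_t,0,a,Wb)$ with $a,b\in[1,K]^d$. We also require $F(b)\le a$ if $t=1$, and $a\le b$ if $t=T$.
- For $0\le t\le T$, $\mathcal U_t$ consists of the points $(-p_{t+1},\sigma,\Delta a,W\Delta b)$ with $\sigma\in[0,1]$ and $\Delta a,\Delta b\in[-K,K]^d$. We also require $\Delta a\ge0\ge\Delta b$ if $1\le t\le T-1$.

With $\mathcal D=\{x:\|x\|_1\le1/2\}$, let

$$\mathcal X=\operatorname{Conv}\Big(\mathcal D\cup\bigcup_t\mathcal X_t\Big),\qquad \mathcal U=\operatorname{Conv}\Big(\mathcal D\cup\bigcup_t\mathcal U_t\Big). \tag{6}$$

Both sets are compact rational polytopes with the origin in their interior.

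### 3.2 Feasible trajectories and optimal cost

**Lemma 1.** *Every finite or infinite sequence satisfying (1) with the data (5)–(6) has $x_t\in\mathcal X_t$ for $t\le T+1$ and $u_t\in\mathcal U_t$ for $t\le T$.*

**Proof:** All points of $\mathcal X$ and $\mathcal U$ have their clock component in the unit disk, and unit vectors are extreme points of the disk. Hence a point of $\mathcal X$ with clock $p_t$ lies in $\mathcal X_t$. Likewise, a point of $\mathcal U$ with clock $-p_{t+1}$ lies in $\mathcal U_t$.

Suppose $x_t\in\mathcal X_t$ with $t\le T$. By (5), the clock of $x_{t+1}-u_t$ is $2p_{t+1}$. The clocks of $x_{t+1}$ and $u_t$ have norm at most one, so they equal $p_{t+1}$ and $-p_{t+1}$. The claim follows by induction. ■

Up to time $T+1$, a trajectory is therefore described by a vector $v=(a_t,b_t)_{t=1}^T\in[1,K]^{2dT}$ that satisfies

$$F(b_1)\le a_1\le\dots\le a_T\le b_T\le\dots\le b_1. \tag{7}$$

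Conversely, every such $v$ gives a feasible trajectory if the input is zero from time $T+1$ on. This trajectory is at the origin from time $T+2$ on. We call it *the trajectory $v$*. Its cost is

$$V(v)=2T+5+\sum_{l=1}^d\Big[\psi(a_{1,l},\dots,a_{T,l})+W^2\psi(b_{1,l},\dots,b_{T,l})\Big], \tag{8}$$

where, with $c_0=c_{T+1}=0$,

$$\psi(c_1,\dots,c_T)=\sum_{t=1}^Tc_t^2+\sum_{t=0}^T(c_{t+1}-c_t)^2 .$$

The constant $2T+5$ is the cost of the components $p$ and $\sigma$. Any other continuation from $x_E$ costs more. The function $V$ is strictly convex, and

$$\varphi(y):=V(y\mathbf 1)=2T+5+d(1+W^2)(T+2)\,y^2. \tag{9}$$

We call $v\in[1,K]^{2dT}$ *balanced* if, for each $l$, the largest of the $2T$ numbers $a_{t,l},b_{t,l}$ is at most $5/4$ times the smallest.

**Lemma 2.** *At a balanced point, $1\le\partial V/\partial a_{t,l}\le6K$ and $\partial V/\partial b_{t,l}\ge W^2$. If $y\in[1,K]$ and $v\ge y\mathbf 1$, then $V(v)\ge\varphi(y)$. Under Assumption 1, $J^*=\varphi(1)$.*

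**Proof:** We have $\partial\psi/\partial c_t=6c_t-2c_{t-1}-2c_{t+1}$. If $c_1,\dots,c_T\in[c,5c/4]\cap[1,K]$ with $c\ge1$, this derivative lies between $6c-5c\ge1$ and $6K$. The point $y\mathbf 1$ is balanced, so the second claim follows from convexity. The last claim holds because $v=\mathbf 1$ satisfies (7). ■

### 3.3 Closed-loop trajectories

**Assumption 2.** The points $z^0,z^1,\dots\in[1,K]^d$ satisfy $z^{k+1}=F(z^k)$ and $z^{k+1}\le z^k\le\frac54z^{k+1}$ for all $k\ge0$.

**Theorem 1.** *Let Assumptions 1–2 hold and let $2\le N\le T$. Apply the LMPC (3) to the problem (5)–(6), with first trajectory $v^0$ given by $a_t=b_t=z^0$ for all $t$. Then iteration $j\ge1$ is a trajectory $v^j$ in which every $a_t^j$ and $b_t^j$ equals $z^{k_j}$ or $z^{k_j-1}$. Here $1\le k_j\le j$ and $k_j\to\infty$. If $N=T$, then $k_j=j$, $b_1^j=z^{j-1}$, and all other blocks equal $z^j$.*

**Proof:** Say that $v$ has *type* $(k,m)$ if $a_t=z^k$ for all $t$, $b_t=z^{k-1}$ for $t\le m$, and $b_t=z^k$ for $t>m$. The first trajectory satisfies (7) and has type $(0,0)$.

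Assume that the iterations so far are trajectories $v^0\ge\dots\ge v^{j-1}$, and that $v^{j-1}$ has type $(k,m)$ with $m\le T-1$. We claim that iteration $j$ is the trajectory of type

$$(k',m')=\begin{cases}(k,\ m-N+1)&\text{if }N\le m,\\(k+1,\ T-N+1)&\text{if }N>m.\end{cases} \tag{10}$$

In both cases $v^j\le v^{j-1}$ and $1\le m'\le T-1$. Moreover, $m$ decreases whenever $k$ does not increase. So the claim proves the theorem by induction on $j$.

In both cases we also have $z^{k'}=F(b_N^{j-1})$, and (10) is equivalent to

$$a_{t+1}^j=z^{k'},\qquad b_{t+1}^j=\begin{cases}b_{t+N}^{j-1}&\text{if }t+N\le T,\\z^{k'}&\text{if }t+N>T,\end{cases}\qquad 0\le t<T. \tag{11}$$

We prove (11) by induction on $t$. Fix $t$ and assume that $x_1^j,\dots,x_t^j$ are as claimed. The *total* of a plan is its objective in (3) plus the cost already incurred before time $t$.

*Step 1: each plan has total at least $V(v)$ for an associated $v$ satisfying (7).*

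Suppose first that $t+N\le T$. By Lemma 1 the terminal state has clock $p_{t+N}$. Since this is an extreme point of the disk, the weights $\lambda$ are supported on the stored states $x_{t+N}^i$, $i<j$. Let $v$ consist of the realized states, then the predicted states, and from time $t+N$ on the $\lambda$-average of the stored trajectories. By convexity of the constraints and of $h$, $v$ satisfies (7) and the total is at least $V(v)$. Since the stored trajectories decrease with $i$,

$$(a_\tau,b_\tau)\ge(a_\tau^{j-1},b_\tau^{j-1})\quad\text{for }t+N\le\tau\le T. \tag{12}$$

Suppose next that $t+N>T$. Then the realized and predicted states already determine $v$. The state $x_{T+1|t}=x_E$ contributes at least $\|x_E\|_2^2$ to the objective. It does so through the stage cost or, when $t+N=T+1$, through the terminal cost. So again the total is at least $V(v)$.

*Step 2: a candidate plan.*

Define $v^\star$ as follows. Up to time $t$ it is the realized trajectory.

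- If $t+N\le T$, put $(a^\star_\tau,b^\star_\tau)=(z^{k'},b_{t+N}^{j-1})$ for $t<\tau<t+N$, and let $v^\star$ agree with $v^{j-1}$ from time $t+N$ on.
- If $t+N>T$, put $a^\star_\tau=b^\star_\tau=z^{k'}$ for $t<\tau\le T$.

The vector $v^\star$ satisfies (7), because $F(b_1^\star)=z^{k'}\le z^k$ and $b_\tau^{j-1}$ is non-increasing in $\tau$ and at least $z^k$. Consider the plan that follows the trajectory $v^\star$ and puts all weight on $x_{t+N}^{j-1}$. Its total is exactly $V(v^\star)$. Every block of $v^\star$ equals $z^{k'}$ or $z^{k'-1}$, so $v^\star$ is balanced by Assumption 2.

It now suffices to prove that every plan satisfies

$$\nabla V(v^\star)^\top(v-v^\star)\ge0. \tag{13}$$

Indeed, strict convexity then forces $v=v^\star$ for every optimal plan. Since $N\ge2$, this gives (11) at time $t+1$.

*Step 3: inequality (13) for $t\ge1$.*

By (7), $a_\tau\ge a_t^j=z^{k'}$ for all $\tau>t$. If $t+N\le T$, then (7) and (12) give $b_\tau\ge b_{t+N}\ge b_{t+N}^{j-1}$ for $t<\tau<t+N$. If $t+N>T$, then (7) gives $b_\tau\ge a_T\ge z^{k'}$. Together with (12), this shows that $v\ge v^\star$. Lemma 2 yields (13).

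*Step 4: inequality (13) for $t=0$.*

Here $t+N\le T$. As in Step 3, $b_\tau\ge b_\tau^\star$ for all $\tau$, and $a_\tau\ge a^\star_\tau$ for $\tau\ge N$. Let $\delta=\|b_1-b_1^\star\|_1$. For $\tau<N$,

$$a_\tau\ge F(b_1)\ge F(b_1^\star)-L\delta\mathbf 1=a_\tau^\star-L\delta\mathbf 1 .$$

By Lemma 2 and (4), the left side of (13) is at least $(W^2-6KLdT)\,\delta\ge0$.

*Step 5: the remaining times.*

By Lemma 1, $x_{T+1}^j=x_E$. At $x_E$, and afterwards at the origin, the objective of (3) is at least the squared norm of the current state. Equality holds only for zero inputs. Zero inputs attain it because the origin is stored with zero cost-to-go. ■

**Remark 1.** The optimal plans above use a single state of the latest trajectory. Theorem 1, and hence Theorem 2 below, therefore also hold for the sampled safe set of Rosolia and Borrelli (2018), and for any pruning of the data that keeps the latest trajectory. The proof also allows the horizon to change between iterations within $\{2,\dots,T\}$.

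## 4. LIMITS ON CONVERGENCE

We now choose one map $F$ whose orbits can be programmed to descend to any prescribed level.

### 4.1 Stack machines as convex maps

A *stack machine* has states $1,\dots,S$ and three stacks, each an infinite sequence of bits. A transition is determined by the state and the three top bits. It selects a new state and, on each stack, pops, pushes a bit, or does nothing. We also attach a *gain* $\eta\in\{\frac12,1,2\}$ to each transition. The machine carries a *scale* $g>0$, which each transition multiplies by its gain.

We use the standard Cantor encoding of a stack (Siegelmann and Sontag, 1995),

$$\langle\xi\rangle=\sum_{i\ge1}2\xi_i3^{-i}.$$

A configuration with state $q$, stacks $\xi^1,\xi^2,\xi^3$ and scale $g$ is encoded by

$$s=g\,\big(1,\ q/S,\ \langle\xi^1\rangle,\ \langle\xi^2\rangle,\ \langle\xi^3\rangle\big)\in[0,g]^5 .$$

A function is *max-linear* if it is the maximum of finitely many rational linear forms.

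**Lemma 3.** *For each stack machine there are max-linear functions $H,G_1,\dots,G_5$ and a rational $C\ge1$ with the following property. If $s$ is an encoding and $s^+$ encodes the next configuration, then*

$$s^+=G(s)-H(s)\mathbf 1,\qquad 0\le H(s)\le G_l(s)\le Cs_1\quad(l=1,\dots,5).$$

**Proof:** Differences of two max-linear functions are closed under rational linear combinations. They are also closed under $\max$, and hence under $\min$, because

$$\max(f_1-f_2,\ f_3-f_4)=\max(f_1+f_4,\ f_3+f_2)-(f_2+f_4).$$

On encodings, the function $\max(0,\ s_1-|Ss_2-qs_1|)$ equals $g$ if the state is $q$, and $0$ otherwise. A stack has code at most $1/3$ if its top bit is $0$, and at least $2/3$ if it is $1$. So $\min(s_1,\max(0,3s_{2+i}-s_1))$ equals $g$ times the top bit of stack $i$. Subtracting it from $s_1$ tests for the bit $0$.

For each pattern $\pi$ of a state and three top bits, the minimum of four such tests is a function $\chi_\pi$. It equals $g$ if $\pi$ is the current pattern, and $0$ otherwise.

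Popping a bit $\zeta$ maps the code $c$ to $3c-2\zeta$, and pushing $\zeta$ maps it to $(c+2\zeta)/3$. On the pattern $\pi$ we therefore have $s^+=M_\pi s$ for a rational matrix $M_\pi$, which includes the gain. Since $0\le s\le g\mathbf 1$,

$$s^+=\sum_\pi M_\pi\min\big(s,\ \chi_\pi(s)\mathbf 1\big),$$

with the minimum taken componentwise. Thus $s_l^+=G_l^+(s)-G_l^-(s)$ with $G_l^\pm$ max-linear. Put

$$H=\sum_iG_i^-+C_0\|\cdot\|_1,\qquad G_l=G_l^++\sum_{i\ne l}G_i^-+C_0\|\cdot\|_1,$$

with a rational $C_0\ge0$ so large that $H\ge0$. On encodings $G_l-H=s_l^+\ge0$. The bound $G_l(s)\le Cs_1$ holds for large $C$, because $G_l$ is max-linear and $\|s\|_\infty=s_1$. ■

**Remark 2.** The ingredients of Lemma 3 are known. Piecewise affine functions are differences of convex ones (Kripfganz and Schulze, 1987). Hempel et al. (2015) and Löfberg (2026) use this to realize such functions by parametric programs, and Löfberg also uses a gradient sign argument like Lemma 2. Masking transitions and absorbing subtraction in a common offset appear in Balaji et al. (2019). The additional task here is to make the orbit decrease and to control exactly how far it descends.

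For $z=(y,r,w)\in\mathbb R\times\mathbb R\times\mathbb R^5$, put $s=w-r\mathbf 1$ and define

$$F(z)=(y-Cs_1)\mathbf 1+\big(0,\ H(s),\ G(s)\big). \tag{14}$$

Each component is max-linear in $z$, and $F(\mathbf 1)=\mathbf 1$. So Assumption 1 holds with $d=7$.

Let $s^0,s^1,\dots$ encode a run of the machine with scales $g_0,g_1,\dots$, and put $\gamma_k=Cg_k$. Start from

$$z^0=(y_0,\ y_0,\ y_0\mathbf 1+s^0)$$

and let $z^{k+1}=F(z^k)$. By Lemma 3 and induction, $z^k=(y_k,r_k,w_k)$ satisfies $w_k-r_k\mathbf 1=s^k$. With $y_{-1}=y_0+\gamma_0$, the same lemma gives

$$y_{k+1}=y_k-\gamma_k,\qquad y_k\mathbf 1\le z^k\le y_{k-1}\mathbf 1. \tag{15}$$

The orbit thus decreases whatever the machine does, by an amount that the gains control.

### 4.2 Machine Design

Fix a *generator*: a machine on the first two stacks, some of whose transitions are labelled with an output bit. It has two start states.

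- From the *copy* state, it pops the first stack forever and outputs the popped bits.
- From the *universal* state, it reads a finite program, followed by zeros, on the first stack. It then outputs the bit sequence that this program computes.

Such a machine exists, since the tape of a universal Turing machine can be kept in two stacks.

The third stack is a counter. It holds $e$ ones followed by zeros, with $e=0$ initially. Our machine repeats the following routine.

1. Execute one transition of the generator, with gain $\frac12$. In the same transition push a one on the counter, unless the output is the bit $0$. If the output is the bit $1$, go to step 2. Otherwise repeat step 1.
2. Make three transitions with gain $1$ that leave the stacks unchanged.
3. While the top bit of the counter is one, pop it with gain $2$.
4. Push a one on the counter with gain $\frac12$, and return to step 1.

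From now on $F$ is the map (14) of this machine. It depends on none of the other parameters. Along a run, define the *floor* $f=y-2\gamma$ and the *unit* $\nu=2^e\gamma$.

**Lemma 4.** *The floor never increases. An output $0$ halves the unit and leaves the floor unchanged. An output $1$, together with the steps 2–4 that follow it, lowers the floor by exactly $3\nu$ and leaves the unit unchanged. No other transition changes the floor or the unit.*

**Proof:** By inspection, each transition preserves $2^e\gamma$, except that an output $0$ halves it. By (15), a transition with gain $\eta$ lowers the floor by $(2\eta-1)\gamma$. This is $0$, $\gamma$ or $3\gamma$ for $\eta=\frac12$, $1$ or $2$. If step 2 begins with counter value $e$, then steps 2 and 3 lower the floor by

$$3\cdot2^{-e}\nu+3\sum_{l=1}^e2^{-l}\nu=3\nu .\qquad■$$

The generator may thus compute for as long as it needs between two outputs, without moving the floor.

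### 4.3 Convergence properties

Given an integer $T\ge2$ and a rational $\rho>1$, let $\mathcal P(T,\rho)$ be the problem (5)–(6) built from the map (14), with $d=7$ and $K=\rho+2$. It has 17 states.

**Theorem 2.** *Let $\alpha_0\ge\alpha_1\ge\cdots$ be any sequence in $[1,\rho]$. Then $\mathcal P(T,\rho)$ has a first trajectory $v^0$ such that, for every horizon $2\le N\le T$, the LMPC (3) converges to a steady state and*

$$J^j\ge\alpha_jJ^*\quad\text{for all }j\ge0,\qquad J^\infty=J^*\lim_{j\to\infty}\alpha_j. \tag{16}$$

*If $(\alpha_j)$ is a computable sequence of rationals, then $v^0$ is rational and can be computed from a program for $(\alpha_j)$.*

**Proof:** Define $\beta_j\ge1$ by $\varphi(\beta_j)=\alpha_j\varphi(1)$. This sequence is non-increasing, with limit $\beta_\infty\ge1$.

Take $\gamma_0=1/8$ and $y_0=K-1/8$. The initial floor is $\theta_0=K-3/8\ge\rho+1$, and the initial unit is $\nu_0=1/8$. By (9), $\varphi(y)=c+\kappa y^2$ with $0<c\le\kappa$. Hence

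$$\varphi(\theta_0)\ge\kappa(\rho+1)^2\ge2\rho\kappa\ge\rho\,\varphi(1),$$

so $\theta_0\ge\beta_0$.

*The output sequence.* Define bits $\omega_0,\omega_1,\dots$ by

$$(\omega_i,\theta_{i+1},\nu_{i+1})=\begin{cases}(1,\ \theta_i-3\nu_i,\ \nu_i)&\text{if }\theta_i-3\nu_i\ge\beta_i,\\(0,\ \theta_i,\ \nu_i/2)&\text{otherwise.}\end{cases} \tag{17}$$

By induction, $\theta_i\ge\beta_i$ for all $i$. Infinitely many bits are $0$, since otherwise $\theta_i\to-\infty$. Hence $\nu_i\to0$. Whenever $\omega_i=0$ we have $\theta_i<\beta_i+3\nu_i$. Therefore $\theta_i$ decreases to $\beta_\infty$.

Start the machine in a configuration from which the generator outputs $\omega$. The copy state always provides one.

If $(\alpha_j)$ is a computable sequence of rationals, so is $(\beta_j^2)$, and the test in (17) is decidable. We then use the universal state with a program for $\omega$. The stacks initially contain finitely many ones. So $z^0$ is rational and is computed from the program.

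*The orbit.* By Lemma 4, the floor and the unit equal $\theta_i$ and $\nu_i$ once $i$ bits have been processed. At most $k$ bits are output in $k$ transitions, so

$$y_k\ge f_k\ge\theta_k\ge\beta_k\ge1. \tag{18}$$

Every bit is eventually processed, and $\gamma\le\nu$ throughout. Hence $f_k\to\beta_\infty$ and $\gamma_k\to0$. By (15), $z^k\to\beta_\infty\mathbf 1$.

Since $y_{-1}=K$ and $\gamma_k\le1/8$, relations (15) and (18) give $z^k\in[1,K]^7$ and

$$0\le z^k-z^{k+1}\le(y_{k-1}-y_{k+1})\mathbf 1\le\tfrac14\mathbf 1\le\tfrac14z^{k+1}.$$

Thus Assumption 2 holds.

*The LMPC.* Take the first trajectory of Theorem 1, and put $k_0=0$. Then $v^j\ge y_{k_j}\mathbf 1\ge y_j\mathbf 1$. By Lemma 2 and (18),

$$J^j=V(v^j)\ge\varphi(y_j)\ge\varphi(\beta_j)=\alpha_jJ^* .$$

Since $k_j\to\infty$, we also have $v^j\to\beta_\infty\mathbf 1$. So the LMPC converges to a steady state, and $J^\infty=\varphi(\beta_\infty)=J^*\lim_j\alpha_j$. ■

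Taking $\alpha_j\to1$ shows that the LMPC can converge to the optimum more slowly than any prescribed rate, on one fixed problem.

For the next theorem we recall two notions from computability theory.

- A real number is *upper semicomputable* if it is the limit of a computable non-increasing sequence of rationals. Every nondegenerate interval contains such numbers that are not computable (Specker, 1949).
- A set is $\Pi_2^0$ if membership can be written as "for all $i$ there exists $j$" followed by a decidable condition. It is *$\Pi^0_2$-complete* if, in addition, every $\Pi_2^0$ set reduces to it by a computable map. The set of programs that halt on infinitely many inputs is $\Pi_2^0$-complete (Soare, 1987).

**Theorem 3.** *Apply the LMPC (3) to $\mathcal P(T,\rho)$ with a fixed horizon $2\le N\le T$. Let $\mathcal T$ be the set of first trajectories $v^0$ with rational entries.*

*(a) A number in $[J^*,\rho J^*]$ equals $J^\infty$ for some $v^0\in\mathcal T$ if and only if it is upper semicomputable.*

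*(b) The set $\{v^0\in\mathcal T: J^\infty=J^*\}$ is $\Pi^0_2$-complete.*

*(c) No algorithm decides whether $J^\infty=J^*$ for all $v^0\in\mathcal T$ such that the LMPC converges to a steady state and $J^\infty\in\{J^*,\rho J^*\}$.*

*(d) For every computable $M:\mathbb N\to\mathbb N$ there is $v^0\in\mathcal T$, of bit length $\ell$, such that $J^\infty=J^*$ and $J^j\ge\rho J^*$ for all $j\le M(\ell)$.*

*(e) No algorithm returns an index $j$ with $J^j<\rho J^\infty$ for every $v^0\in\mathcal T$ such that the LMPC converges to a steady state.*

**Proof:** Let $v^0\in\mathcal T$. By recursive feasibility, Lemma 1 and Step 5 in the proof of Theorem 1, every iteration is a trajectory $v^j$. Inductively, each problem (3) is a finite convex quadratic program with rational data. Its unique optimal inputs are rational and computable. Thus $(J^j)$ is a computable non-increasing sequence of rationals. The number $J^*=\varphi(1)$ is also rational.

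*(a)* Necessity has just been shown. Conversely, let a computable non-increasing sequence of rationals $c_j$ converge to a point of $[J^*,\rho J^*]$. Apply Theorem 2 with $\alpha_j=\min(c_j/J^*,\rho)$.

*(b)* We have $J^\infty=J^*$ if and only if for all $i\ge1$ there is $j$ with $J^j<J^*+1/i$. So the set is $\Pi_2^0$. Given a program, let $n_j$ count the inputs below $j$ on which it halts within $j$ steps. Apply Theorem 2 with

$$\alpha_j=1+\frac{\rho-1}{1+n_j}.$$

The resulting $v^0$ is computed from the program. It has $J^\infty=J^*$ exactly when the program halts on infinitely many inputs.

*(c)–(e)* Given a program, put $\alpha_j=1$ if it halts within $j$ steps, and $\alpha_j=\rho$ otherwise. Theorem 2 computes some $v^0\in\mathcal T$ for which the LMPC converges to a steady state. If the program halts, then $J^\infty=J^*$. If it does not, then $J^j\ge J^\infty=\rho J^*$ for all $j$.

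An algorithm as in (c) would therefore decide the halting problem. If (d) failed for some $M$, we could decide it by testing whether $J^{M(\ell)}<\rho J^*$. Given an algorithm as in (e), we could decide it by testing whether $J^j<\rho J^*$ at the returned index. ■

By (b), neither the optimal runs nor the suboptimal runs can be recursively enumerated. So no system of finite, mechanically checkable certificates covers all runs of either kind.

**Remark 3.** The construction has three restrictions.

- The clock is forced by active constraints, so there is no strictly feasible trajectory and the LICQ condition of Rosolia et al. (2023) fails. Their standing assumptions of a quadratic cost and polyhedra with the origin in the interior do hold.
- Long computations take place at very small scales, so exact arithmetic is essential.
- The problem depends on $T$. With horizon $T+1$, problem (3) minimizes $V$ over all of (7), and one iteration reaches the optimum. The state dimension, however, is 17 for every $T$.

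## 5. Example: A Constrained LQR with Five States

Theorem 1 also yields small examples that can be checked by hand. Take $d=1$, $T=N=2$, $K=24$ and

$$F(z)=\max\{1,\ \tfrac45z,\ 2z-24\}.$$

Every orbit starting in $[1,24]$ satisfies Assumption 2. With $L=2$, the choice $W=24$ satisfies (4). By (9), $J^*=2317$. Theorem 1 and (8) give, for $j\ge1$,

$$J^j=9+1156\,(z^j)^2+1152\,(z^{j-1})^2+576\,(z^{j-1}-z^j)^2. \tag{19}$$

For $z^0=24$ the first trajectory is a steady state. Its cost is $1\,329\,417$, which exceeds $573\,J^*$. This is an exact counterexample to the unconditional Theorem 3 of Rosolia and Borrelli (2017).

Now take $z^0=24-2^{-40}$. Then $z^k=24-2^{k-40}$ for $k\le43$, and $z^k=\max\{1,16\,(4/5)^{k-43}\}$ afterwards. Table 1 lists the resulting costs.

*Table 1. Iteration cost from (9) and (19), rounded to an integer.*

| Iteration $j$ | $z^j$ | Iteration cost |
|---|---|---|
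| 0 | $24-2^{-40}$ | 1 329 417 |
| 30 | $24-2^{-10}$ | 1 329 336 |
| 40 | 23 | 1 247 869 |
| 43 | 16 | 765 961 |
| 57 | 1 | 2 317 |

The LMPC reaches the optimum exactly at iteration 57. Rosolia and Borrelli (2017) declare convergence in their simulations when two successive state trajectories differ by less than $10^{-10}$. Here

$$\max_t\|x_t^1-x_t^0\|_2=\sqrt{577}\cdot2^{-40}<2.2\times10^{-11}.$$

That test stops after one iteration, at a cost more than 573 times the limit. Theorem 3(e) shows that on $\mathcal P(T,\rho)$ every computable test that always stops must miss a factor of at least $\rho$ on some run.

## 6. Conclusions

For each horizon bound $T$ and ratio $\rho$, we constructed one fully actuated constrained LQR problem with 17 states. On it, for every horizon from 2 to $T$, the first trajectory alone can set the limit cost of the LMPC anywhere in $[J^*,\rho J^*]$ and make convergence arbitrarily slow. With rational data, the attainable limits in this interval are exactly the upper semicomputable numbers, and convergence to the optimum is $\Pi_2^0$-complete. Guarantees on optimality or speed must therefore use further hypotheses, and no decidable condition characterizes convergence to the optimum. We leave open whether the same behavior occurs for strictly feasible problems with box constraints only.

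## REFERENCES

Balaji, N., Kiefer, S., Novotný, P., Pérez, G.A., and Shirmohammadi, M. (2019). On the complexity of value iteration. In *ICALP 2019*. arXiv:1807.04920.

Boche, H., Pohl, V., and Poor, H.V. (2025). Iterative optimization of multidimensional functions on Turing machines under performance guarantees. arXiv:2501.13038.

Greenbaum, A., Pták, V., and Strakoš, Z. (1996). Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17(3), 465–469.

Hempel, A.B., Goulart, P.J., and Lygeros, J. (2015). Inverse parametric optimization with an application to hybrid system control. *IEEE Transactions on Automatic Control*, 60(4), 1064–1069.

Koiran, P., Cosnard, M., and Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 113–128.

Kripfganz, A. and Schulze, R. (1987). Piecewise affine functions as a difference of two convex functions. *Optimization*, 18(1), 23–29.

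Löfberg, J. (2026). The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64(20), 2354–2357.

Rosolia, U. and Borrelli, F. (2017). Learning model predictive control for iterative tasks: A computationally efficient approach for linear system. arXiv:1702.07064.

Rosolia, U. and Borrelli, F. (2018). Learning model predictive control for iterative tasks. A data-driven control framework. *IEEE Transactions on Automatic Control*, 63(7), 1883–1896.

Rosolia, U., Lian, Y., Maddalena, E.T., Ferrari-Trecate, G., and Jones, C.N. (2023). On the optimality and convergence properties of the iterative learning model predictive controller. *IEEE Transactions on Automatic Control*, 68(1), 556–563.

Siegelmann, H.T. and Sontag, E.D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1), 132–150.

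Soare, R.I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic*, 14(3), 145–158.
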